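\documentclass[a4paper,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Takeover of saturated feedback]{Takeover of saturated feedback by small disturbances for waves on polyhedra and cylinders}
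\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Dirichlet wave equation on a polyhedron or a cylinder of dimension at least two, with pointwise saturated velocity feedback on an open subset. We show that a smooth measurement disturbance of arbitrarily small amplitude $\eps$ can take over the actuator. After a preparation time, and with the disturbance switched off, the closed loop follows any prescribed finite piece of an open-loop trajectory whose input respects the saturation bounds. The approximation holds in $L^2$ for the input and in every Sobolev norm weaker than the energy norm for the state. For the standard saturation a preparation time of order $\eps^{-2}$ suffices, and this order is optimal. For a Baire generic continuous disturbance tending uniformly to zero, every trajectory is dense in these weaker norms.
\end{abstract}
\maketitle

\section{Introduction}

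This paper is about the effect of the disturbance $d$ in the system
\begin{align*}\label{SLD}
\begin{cases}
\dot x(t)=Ax(t)-B\sigma\big(B^*x(t)+d(t)\big),\\
x(0)=x_0,
\end{cases}
\tag{$\Sigma_{SLD}$}
\end{align*}
which arises when the saturated feedback $u=-\sigma(y+d)$ is applied to
\begin{align*}\label{OL}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=B^*x(t).
\tag{$\Sigma_{O}$}
\end{align*}
We treat the wave equation on a bounded domain $\Omega\subset\R^n$, with velocity sensors and force actuators on an open set $\omega\subset\Omega$. Thus $x=(w,w_t)$, and \eqref{SLD} reads
\begin{align}\label{wave}
\begin{cases}
w_{tt}=\Delta w-\mathbf 1_\omega\,\sigma(w_t+d)&\text{in }(0,\infty)\times\Omega,\\
w=0&\text{on }(0,\infty)\times\partial\Omega.
\end{cases}
\end{align}
The function $\sigma:\R\to\R$ acts pointwise. It is bounded, Lipschitz continuous and nondecreasing, and it vanishes exactly at $0$.

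Saturated feedback in Hilbert spaces goes back to Slemrod \cite{Sl}; see \cite{PTG} for the wave equation. For $d=0$ all solutions of \eqref{wave} tend to zero \cite{Ha}. Robustness with respect to $d$ is usually expressed by \emph{input-to-state stability} (ISS), see the survey \cite{MP}. In finite dimensions, Liu, Chitour and Sontag \cite{LCS} proved that \eqref{SLD} has finite $L^p$-gain for all $p\in[1,\infty]$ if $A$ is skew-symmetric and $(A,B)$ is controllable. Marx, Chitour and Prieur \cite{MCP} obtained ISS in infinite dimensions when the unsaturated loop is exponentially stable and the saturation acts on the Hilbert space norm of the input. Jacob, Schwenninger and Vorberg \cite{JSV} showed that this fails for pointwise saturation. Weaker estimates of ISS type for nonlinearly damped systems are developed in \cite{KMC,Ma}.

The counterexamples in \cite{JSV} have $d=0$, and what fails in them is the uniformity of the decay with respect to the initial value. They leave open how much harm a small disturbance can do. Even if energy accumulates at high frequencies, one might expect the feedback to keep the displacement, or at least the first mode, small. We therefore ask which motions of the closed loop can be caused by an arbitrarily small disturbance.

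For polyhedra and cylinders in dimension $n\ge2$, and in norms weaker than the energy norm, we give a complete answer: \emph{all motions that the saturated actuator could produce under any control law}. Theorem \ref{thm:main} states that a disturbance with $|d|\le\eps$ can prepare the system so that afterwards the undisturbed loop follows any prescribed finite piece of such a motion, with arbitrary accuracy. Theorem \ref{thm:generic} deduces that, for a Baire generic continuous disturbance tending uniformly to zero, every trajectory is dense in $L^2(\Omega)\times H^{-1}(\Omega)$. In particular each single mode is unbounded. This holds even for a square membrane damped everywhere, for which the unsaturated loop is ISS. We know of no earlier result of this type.

The proof rests on the observation, also behind the examples in \cite{JSV}, that a bounded force hardly affects a wave living on a set of small measure. The disturbance launches many weak waves, one group after another. Each is compressed into a Besicovitch set, where it travels almost undamped, and emerges at a prescribed time. The emerging waves add up to a prescribed velocity outside a small set, and the feedback responds with the desired force. Lemma \ref{lem:bes} is a variant of Besicovitch's construction \cite{Be}, in the digit form of \cite{Sa,Ke}. Placing wave packets on tubes that overlap in one region and are disjoint in another is Fefferman's idea \cite{Fe}. Prescribing a derivative outside a small set by fast oscillations is the device of Lusin type theorems \cite{Al}. That high frequency signals change the effective action of a nonlinearity is known as dithering \cite{ZS}.

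\section{Small disturbances in saturated wave equations}

\begin{definition}
A bounded connected open set $\Omega\subset\R^n$ is a \emph{polyhedron} if its boundary is Lipschitz and lies in finitely many hyperplanes. It is a \emph{cylinder} if it is the product of an interval and an open subset of $\R^{n-1}$.

A \emph{scalar saturation} is a bounded, Lipschitz continuous, nondecreasing function $\sigma:\R\to\R$ with $p\,\sigma(p)>0$ for $p\neq0$. An input $u$ is \emph{admissible} if it is measurable and takes its values in the closure of $-\sigma(\R)$.
\end{definition}

\begin{example}
Boxes and L-shaped domains are polyhedra. The standard saturation $\sigma(p)=\max\{-1,\min\{p,1\}\}$ and $\sigma=\tanh$ are scalar saturations. For both, an input is admissible if and only if $|u|\le1$.
\end{example}

Throughout this section $n\ge2$, the domain $\Omega\subset\R^n$ is a polyhedron or a cylinder, $\omega\subset\Omega$ is open and nonempty, and $\sigma$ is a scalar saturation with Lipschitz constant $L$. We write $\xi$ for the space variable, $|E|$ for the Lebesgue measure of a set $E$, and $\Box=\partial_t^2-\Delta$. With the Dirichlet Laplacian $\Delta$ we put
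\[
X=H_0^1(\Omega)\times L^2(\Omega),\quad U=L^2(\omega),\quad A(w_0,w_1)=(w_1,\Delta w_0),\quad Bu=(0,\mathbf 1_\omega u),
\]
and
\[
X_s=D\big((-\Delta)^{s/2}\big)\times D\big((-\Delta)^{(s-1)/2}\big),\qquad 0\le s\le1,
\]
with the norms given by these powers. Thus $X_1=X$ is the energy space, $X_0=L^2(\Omega)\times H^{-1}(\Omega)$, and $\|x\|_{X_s}\le\|x\|_{X_0}^{1-s}\|x\|_X^s$. The operator $A$ generates a unitary group on each $X_s$. Solutions are always mild solutions. Since $\sigma$ is Lipschitz, \eqref{SLD} has a unique global solution for all $x_0\in X$ and $d\in L^2_{\rm loc}([0,\infty);U)$.

We first record three standard consequences of monotonicity.

\begin{lemma}\label{lem:basic}
Let $x$ solve \eqref{SLD} with disturbance $d$.
\begin{enumerate}
\item If $\wt x$ solves \eqref{OL} with input $\wt u$, then
\[
\|x(t)-\wt x(t)\|_X\le\|x(0)-\wt x(0)\|_X+\|\wt u+\sigma(B^*\wt x+d)\|_{L^1(0,t;U)}.
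\]
\item If $\wt x$ solves \eqref{SLD} with disturbance $\wt d$, then
\[
\|x(t)-\wt x(t)\|_X^2\le\|x(0)-\wt x(0)\|_X^2+\tfrac L2\|d-\wt d\|_{L^2(0,t;U)}^2.
\]
\item If $d=0$, then $\|x(t)\|_X\to0$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the energy identity and the monotonicity of $\sigma$ give
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|x-\wt x\|_X^2\le\|\wt u+\sigma(B^*\wt x+d)\|_U\,\|x-\wt x\|_X .
\]
In (ii), let $f=\sigma(B^*x+d)-\sigma(B^*\wt x+\wt d)$. Since $(\sigma(p)-\sigma(q))(p-q)\ge L^{-1}(\sigma(p)-\sigma(q))^2$, we have
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|x-\wt x\|_X^2\le-L^{-1}\|f\|_U^2+\langle f,d-\wt d\rangle_U\le\tfrac L4\|d-\wt d\|_U^2 .
\]
Both claims follow by integration.

Part (iii) is the classical LaSalle argument, see \cite{Ha}. By (ii) we may assume $x_0\in D(A)$. Then the trajectory is bounded in $D(A)$, hence precompact in $X$. Trajectories in its limit set have constant energy, so they are free waves with $w_t=0$ on $\omega$. Their components in the eigenspaces of $\Delta$ vanish on $\omega$, and therefore on $\Omega$ by analyticity.
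\end{proof}

The next lemma gives lines that are separated over one set of abscissae and crowded over another.

\begin{lemma}\label{lem:bes}
Let $K_0,K_1$ be nonempty compact subsets of an interval $I$ of length $D$, with $\dist(K_0,K_1)\ge\rho>0$. Let $N\ge2$ be an integer, $M=N^N$ and $c_0=\rho\e^{-D/\rho}$. There are $M$ affine functions $\ell_\beta$, with $|\ell_\beta'|\le1$ and $|\ell_\beta|\le D$ on $I$, such that
\begin{enumerate}
\item for $p\in K_0$, the $M$ numbers $\ell_\beta(p)$ have mutual distances at least $c_0/M$;
\item for $p\in K_1$, the $1/M$-neighbourhood of these numbers has length at most $(4D+2)/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $p_1\le\dots\le p_N$ in $K_1$ so that each point of $K_1$ is within $D/N$ of one of them. Put
\[
r_i=N^{-i}\e^{-(p_i-p_1)/\rho},\qquad
\ell_\beta(p)=\sum_{i=1}^N\beta_ir_i(p-p_i),\qquad\beta\in\{0,\dots,N-1\}^N.
\]
The bounds on $\ell_\beta$ and $\ell_\beta'$ follow from $\sum_i(N-1)r_i\le1$.

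Let $p\in K_0$ and $g_i=r_i|p-p_i|$. As $|p-p_{i+1}|\le|p-p_i|\big(1+(p_{i+1}-p_i)/\rho\big)$, we have $Ng_{i+1}\le g_i$. If $\beta$ and $\beta'$ first differ at the index $i$, then
\[
|\ell_\beta(p)-\ell_{\beta'}(p)|\ge g_i-\sum_{j>i}(N-1)g_j\ge g_i-\sum_{j>i}(g_{j-1}-g_j)=g_N\ge c_0/M .
\]

Let $p\in K_1$ and choose $i$ with $|p-p_i|\le D/N$. The terms of $\ell_\beta(p)$ with index at least $i$ have total modulus at most $DN^{-i}+D\sum_{j>i}(N-1)N^{-j}\le2DN^{-i}$. The sum of the other terms takes at most $N^{i-1}$ values. Hence $N^{i-1}$ intervals of length $(4D+2)N^{-i}$ cover the neighbourhood in (ii).
\end{proof}

We now send a converging cylindrical wave along each of these lines. This is where $n\ge2$ is needed. Let $e_1$ be the first unit vector of $\R^n$.

\begin{lemma}\label{lem:packet}
Let $\tau>0$ and $R=\tau+1$. In Lemma \ref{lem:bes} take $I=[R-D,R]$, $K_0,K_1\subset[R-D,\tau]$ and $\rho\le1$. For all sufficiently small $r>0$ there are smooth functions $a_\beta\ge0$ on $[R-D,\tau]\times\R^n$, and phases $\phi_\beta$, smooth near $\supp a_\beta$ and with $\partial_t\phi_\beta=1$, such that the following holds for $a=\sum_\beta a_\beta$ and $V=c_0r^n/(3D)$.
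\begin{enumerate}
\item $\Box\big(a_\beta P(\phi_\beta)\big)=(\Box a_\beta)P(\phi_\beta)$ for every $P\in C^\infty(\R)$.
\item $a(t,\xi)=0$ for $|\xi-te_1|\ge C_0r$, and
\[
\sum_\beta|\supp a_\beta(t,\cdot)|\le2^{n+1}V(R-t),\qquad\int_{\R^n} a(t,\xi)\dd\xi=(1+O(r))V\sqrt{R-t}.
\]
\item If $[t-2r,t+2r]\subset K_0$, then $a(t,\cdot)\le2(R-t)^{-1/2}$.
\item If $[t-2r,t+2r]\subset K_1$, then $|\supp a(t,\cdot)|\le C_0V/N$.
\end{enumerate}
The constant $C_0$ depends only on $n$, $D$ and $\rho$.
\end{lemma}

\begin{proof}
Fix $\alpha\in C_c^\infty((-1,1)^n)$ with $0\le\alpha\le1$ and $\int\alpha=1$. Let $h=c_0/(3DM)$, so that $V=Mhr^n$. Let $q_\beta(\xi)$ be the distance from $(\xi_1,\xi_2)$ to the point $(R,r\ell_\beta(R))$, and put $\phi_\beta=q_\beta+t-R$. Define
\[
a_\beta(t,\xi)=q_\beta^{-1/2}\,\alpha\Big(\frac{\phi_\beta}{r},\ \frac{\xi_2-r\ell_\beta(\xi_1)}{rh(R-\xi_1)},\ \frac{\xi_3}r,\dots,\frac{\xi_n}r\Big)
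\]
for $\xi_1<R$, and $a_\beta=0$ otherwise.

In polar coordinates about $(R,r\ell_\beta(R))$ the second argument of $\alpha$ depends only on the angle. Hence $2(\partial_t-\partial_{q_\beta})a_\beta=a_\beta/q_\beta$. Together with $|\nabla\phi_\beta|=1$ and $\Box\phi_\beta=-1/q_\beta$ this gives (i).

On $\supp a_\beta$ we have $|q_\beta-(R-t)|\le r$ and $q_\beta=(R-\xi_1)(1+O(r^2))$. So for small $r$
\begin{equation}\label{eq:supp}
|\xi_1-t|\le2r,\qquad|\xi_2-r\ell_\beta(\xi_1)|\le rh(R-\xi_1),\qquad|\xi_3|,\dots,|\xi_n|\le r,
\end{equation}
and $a_\beta\le2(R-t)^{-1/2}$. If the arguments of $\alpha$ are taken as coordinates, the volume element is $(1+O(r))hr^n(R-t)$. This proves (ii).

Since $2hD<c_0/M$, Lemma \ref{lem:bes}(i) and \eqref{eq:supp} show that in case (iii) the functions $a_\beta(t,\cdot)$ have disjoint supports. Since $hD\le1/M$, Lemma \ref{lem:bes}(ii) and \eqref{eq:supp} show that in case (iv) the support has measure at most $2^nr^n(4D+2)/N$.
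\end{proof}

The main step is a statement about the linear system. A weak force acting for a long time creates a wave whose velocity is small on most of $\omega$ before time $0$, and close to a prescribed function on most of $\omega$ afterwards.

\begin{proposition}\label{prop:hidden}
Let $\tau,\eta>0$, $s\in[0,1)$ and $Y\in C_c([0,\tau]\times\omega)$. There is $C>0$ such that for every $t_1\ge C$ there is $g\in C_c^\infty((-t_1,0)\times\omega)$ for which the solution $z=(v,v_t)$ of
\[
\dot z=Az+Bg\quad\text{on }[-t_1,\tau],\qquad z(-t_1)=0,
\]
has the following properties.
\begin{enumerate}
\item $\|z(t)\|_{X_s}\le\eta$ for all $t\in[-t_1,\tau]$.
\item $|v_t-Y|\le\eta$ on $(0,\tau)\times\omega$, outside a set of measure at most $\eta$.
\item There is a measurable function $S\ge|g|$ on $(-t_1,0)\times\omega$ with
\[
\int_{-t_1}^0\int_\omega S^6\dd\xi\dd t\le\frac C{t_1^2},\qquad\big|\{(t,\xi)\in(-t_1,0)\times\omega:|v_t|>S\}\big|\le\frac\eta{t_1}.
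\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Folding a wave along a billiard orbit.}
For a polyhedron let $G=O(n)$. For a cylinder let $G$ be the group generated by the reflection $\xi_1\mapsto-\xi_1$. Let $\mathrm dQ$ be the Haar probability measure on $G$, and $\mu=|\Omega|^{-1}\mathrm d\xi\,\mathrm dQ$ on $\Omega\times G$. A state $(\gamma,Q)$ moves by $\dot\gamma=Qe_1$, $\dot Q=0$. When $\gamma$ hits a flat face, $Q$ is multiplied from the left by the linear part of the reflection in that face.

For $\mu$-almost every state this motion is defined for all real times, has finitely many reflections in bounded time intervals, and meets $\partial\Omega$ only at interior points of flat faces. The resulting flow $\Phi_t$ preserves $\mu$. For cylinders these facts are evident. For polyhedra they are standard for the billiard flow of $(\gamma,Qe_1)$ with the Liouville measure \cite[Ch.~6]{CFS}. They lift to $(\gamma,Q)$ because left multiplication maps the uniform distribution on the orthogonal matrices with a given first column to another such distribution.

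Consider an orbit on a compact time interval. We call it \emph{$r'$-regular} if at each time the ball of radius $2r'$ about $\gamma(t)$ either lies in $\Omega$, or meets $\Omega$ in its intersection with an open half-space. By compactness, almost every orbit is $r'$-regular for all small $r'$. Let $F(t,\xi)$ be smooth and zero for $|\xi-te_1|\ge r'$. Given an $r'$-regular orbit, put
\[
\wt F(t,\xi)=\pm F\big(t,te_1+Q(t)^{-1}(\xi-\gamma(t))\big),
\]
where the sign changes at each reflection. If the ball lies in $\Omega$, let $F^\flat(t,\xi)=\wt F(t,\xi)$. Otherwise let $F^\flat(t,\xi)=\wt F(t,\xi)-\wt F(t,\xi^*)$, where $\xi^*$ is the mirror image of $\xi$ in the face. Outside the ball let $F^\flat=0$.

Between reflections, $\xi\mapsto te_1+Q(t)^{-1}(\xi-\gamma(t))$ is an isometry independent of $t$. At a reflection the two terms of $F^\flat$ are interchanged. Hence $F^\flat$ is smooth on $\overline\Omega$, jointly with $t$, it vanishes on $\partial\Omega$, and
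\begin{equation}\label{eq:fold}
\partial_tF^\flat=(\partial_tF)^\flat,\qquad\Box F^\flat=(\Box F)^\flat .
\end{equation}

\smallskip
\emph{Step 2: Parameters that do not depend on $t_1$.}
Let $R=\tau+1$ and $\eta'=\eta^2/48$. Extend $Y$ by zero, and choose a compact $K\subset\omega$ with $\supp Y\subset[0,\tau]\times K$. For $m_0\in\N$ put $\delta=\tau/m_0$ and $I_l=[l\delta,(l+1)\delta]$. For $t\in I_m$, $0\le m<m_0$, let
\begin{equation}\label{eq:Ydelta}
Y_\delta(t,\xi)=\sqrt{\frac{R-t}{R-m\delta}}\int_GY\big(m\delta,\xi-(t-m\delta)Qe_1\big)\dd Q .
\end{equation}
Fix $m_0$ so large that $\delta\le1$, $2\delta<\dist(K,\R^n\setminus\omega)$ and $\|Y_\delta-Y\|_{L^1}\le\eta'$.

Let $\K=K\times G$. For $\zeta\in\K$ and $J\in\N$ consider the return times
\[
\mathcal R_J(\zeta)=\{j\in\N:J<j\le2J,\ \Phi_{-j\delta}\zeta\in\K\}.
\]
By Birkhoff's theorem, $\#\mathcal R_J/J$ converges almost everywhere to the conditional expectation of $\mathbf 1_\K$ given the invariant sets, which is positive almost everywhere on $\K$. Hence there are $c>0$ and $J_0\ge2m_0$ such that $\K_J=\{\zeta\in\K:\#\mathcal R_J(\zeta)\ge cJ\}$ satisfies
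\begin{equation}\label{eq:rec}
\tau|\Omega|\,\|Y\|_\infty\,\mu(\K\setminus\K_J)\le\eta'\qquad\text{for all }J\ge J_0 .
\end{equation}
Next choose $\lambda>0$, and then $\theta\in(0,1)$, with
\begin{equation}\label{eq:lambda}
2\tau|\Omega|\,\|Y\|_\infty(c\lambda)^{-1/2}\le\eta',\qquad2^{n+1}\theta\tau R\lambda|\Omega|\le\eta/8 .
\end{equation}
Fix a smooth $1$-periodic function $P$ with $P'=1$ on $[\theta,1]$. Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$, and put $\chi_l(t)=\chi(t/\delta-l)$. The constants $C_1,C_2,C_3$ below depend only on the choices made so far.

\smallskip
\emph{Step 3: Random packets.}
Let $t_1$ be so large that $J=\lfloor t_1/(2\delta)\rfloor\ge J_0$, and let $D=R+2J\delta$. We work on $[-2J\delta,\tau]$ and set $g=v=S=0$ at earlier times. Choose $\rho\in(0,\delta/3)$, and then $N$, so that
\begin{equation}\label{eq:rhoN}
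\Big(2\rho(2J+m_0)+\frac{2m_0\lambda DC_0}N\Big)|\Omega|\le\frac\eta{8(1+t_1)},
\end{equation}
where $C_0=C_0(n,D,\rho)$ is the constant of Lemma \ref{lem:packet}. Write $I_l^\rho=[l\delta+\rho,(l+1)\delta-\rho]$.

For $0\le m<m_0$ and $J<j\le2J$, apply Lemma \ref{lem:packet} with $K_0=I_m^{\rho/2}\cup I_{m-j}^{\rho/2}$, and with $K_1$ the union of the other intervals $I_l^{\rho/2}$, $-2J\le l<m_0$. Call the resulting amplitude $a^{m,j}$. We take a large integer $\nu$ and determine $r$ by
\begin{equation}\label{eq:nu}
\nu V=\lambda|\Omega| .
\end{equation}
Then $r\to0$ as $\nu\to\infty$, and we may assume $4r<\rho$ and $2C_0r<\delta$. Thus Lemma \ref{lem:packet}(iii) applies to $a^{m,j}$ on $I_m^\rho\cup I_{m-j}^\rho$, and Lemma \ref{lem:packet}(iv) applies on the other $I_l^\rho$.

For each $m\in\{0,\dots,m_0-1\}$ we make $\nu$ trials, all trials being independent. In a trial we draw $\zeta=(\gamma_0,Q_0)$ according to $\mu$ and consider the orbit $\Phi_{t-m\delta}\zeta$, $t\in[-2J\delta,\tau]$. The trial is discarded unless $\zeta\in\K_J$ and the orbit is $C_0r$-regular. Otherwise we draw $j$ uniformly from $\mathcal R_J(\zeta)$ and obtain a \emph{packet of type $m$}. It consists of the functions $a_\beta,\phi_\beta$ belonging to $a=a^{m,j}$, the folding map of the orbit with the sign $+$ at time $m\delta$, and the weight
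\[
b=\frac{Y(m\delta,\gamma_0)}{\lambda\sqrt{R-m\delta}} .
\]
Given $\zeta$, each value of $j$ has probability at most $1/(cJ)$. The orbit lies in $K$ at the times $m\delta$ and $(m-j)\delta$. So during $I_m$ and $I_{m-j}$ the packet stays in a compact subset of $\omega$ and has no mirror term.

Let $H\subset[-2J\delta,\tau]\times\Omega$ consist of all points with $t\notin\bigcup_lI_l^\rho$ and, for every packet, of the supports of both terms of $a^\flat$ at the times $t\in I_l^\rho$, $l\notin\{m,m-j\}$. By Lemma \ref{lem:packet}(iv), \eqref{eq:nu} and \eqref{eq:rhoN}, every outcome of the trials satisfies
\begin{equation}\label{eq:H}
|H|\le2\rho(2J+m_0)|\Omega|+m_0\nu D\,\frac{2C_0V}N\le\frac\eta{8(1+t_1)} .
\end{equation}

\smallskip
\emph{Step 4: Selecting an outcome.}
For $t\in I_m^\rho$, $0\le m<m_0$, let $Z(t,\xi)$ be the sum of $b\,a^\flat(t,\xi)$ over the packets of type $m$. Put $\pi_j(\zeta)=1/\#\mathcal R_J(\zeta)$ if $\zeta\in\K_J$ and $j\in\mathcal R_J(\zeta)$, and $\pi_j(\zeta)=0$ otherwise. By \eqref{eq:nu},
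\begin{multline*}
\E Z(t,\xi)=\sum_j\int_G\int_\Omega\frac{Y(m\delta,\gamma_0)}{\sqrt{R-m\delta}}\,\pi_j(\gamma_0,Q)\,\mathbf 1_{\rm regular}(\gamma_0,Q)\\
\times V^{-1}a^{m,j}\big(t,m\delta e_1+Q^{-1}(\xi-\gamma_0)\big)\dd\gamma_0\dd Q .
\end{multline*}
Let $\nu\to\infty$. The functions $\pi_j$ do not depend on $\nu$, their sum is $\mathbf 1_{\K_J}$, and $\mathbf 1_{\rm regular}\to1$ almost everywhere. By Lemma \ref{lem:packet}(ii), $V^{-1}(R-t)^{-1/2}a^{m,j}(t,te_1+\cdot)$ is an approximate identity. Hence $\E Z$ converges in $L^1$ to the function obtained from \eqref{eq:Ydelta} by inserting the factor $\mathbf 1_{\K_J}(\xi-(t-m\delta)Qe_1,Q)$ in the integrand. By \eqref{eq:rec}, we get $\|\E Z-Y\|_{L^1}\le3\eta'$ for large $\nu$, which we now fix. Here and below this norm is taken over $\bigcup_{0\le m<m_0}I_m^\rho\times\Omega$.

Lemma \ref{lem:packet}(ii) and (iii) give $\int a^{m,j}(t,\xi)^2\dd\xi\le4V$ for $t\in I_m^\rho$. By independence,
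\[
\operatorname{Var}Z(t,\xi)\le\nu\,\frac{\|Y\|_\infty^2}{\lambda^2}\sum_{J<j\le2J}\frac1{cJ}\,\frac{4V}{|\Omega|}=\frac{4\|Y\|_\infty^2}{c\lambda}.
\]
With \eqref{eq:lambda} we obtain $\E\|Z-Y\|_{L^1}\le4\eta'=\eta^2/12$.

For $t\in I_l^\rho$, $l<0$, let $\cN(t,\xi)$ be the number of packets with $m-j=l$ and $a^\flat(t,\xi)\ne0$. At the remaining negative times let $\cN=0$. Then $\cN(t,\xi)$ is a sum of independent random variables with values in $\{0,1\}$. In each trial the state $(\gamma(t),Q(t))$ has distribution $\mu$, and at most one value of $j$ is counted. Therefore Lemma \ref{lem:packet}(ii) yields
\[
\E\,\cN(t,\xi)\le m_0\nu\,\frac1{cJ}\,\frac{2^{n+1}VD}{|\Omega|}\le\frac{2^{n+1}m_0\lambda(R+2\delta)}c=:C_1 .
\]
It follows that $\E\,\e^{\cN(t,\xi)}\le\e^{2C_1}$, so the sixth moment of $\cN(t,\xi)$ is bounded independently of $J$. By Markov's inequality there is $C_2$ such that each of the estimates
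\begin{equation}\label{eq:outcome}
\|Z-Y\|_{L^1}\le\frac{\eta^2}4,\qquad\int_{-2J\delta}^0\int_\omega(1+\cN)^6\dd\xi\dd t\le C_2J
\end{equation}
holds with probability at least $2/3$. We fix an outcome for which both hold.

\smallskip
\emph{Step 5: The wave.}
Only the frequency $k$ remains to be chosen. Summing over all packets, put
\begin{align*}
W&=\sum b\,\chi_{m-j}\Big(\sum_\beta k^{-1}a_\beta P(k\phi_\beta)\Big)^\flat,\\
y&=\sum b\,\chi_{m-j}\Big(\sum_\beta a_\beta P'(k\phi_\beta)\Big)^\flat,\qquad
g=2\sum b\,\chi_{m-j}'\Big(\sum_\beta a_\beta P'(k\phi_\beta)\Big)^\flat .
\end{align*}
Since $J\ge2m_0$, all intervals $I_{m-j}$ lie in $[-2J\delta,-J\delta/2]$. Hence $g\in C_c^\infty((-t_1,0)\times\omega)$. By Lemma \ref{lem:packet}(i) and \eqref{eq:fold}, as $k\to\infty$ we have, uniformly in $(t,\xi)$,
\[
W=O(k^{-1}),\quad\nabla W,\,y,\,g=O(1),\quad W_t=y+O(k^{-1}),\quad\Box W=g+O(k^{-1}).
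\]
Moreover, $W$ vanishes on $\partial\Omega$ and near $t=-2J\delta$. The energy estimate gives
\begin{equation}\label{eq:close}
\sup_t\|z-(W,W_t)\|_X=O(k^{-1}),\qquad\sup_t\|v_t-y\|_{L^2(\Omega)}=O(k^{-1}).
\end{equation}

The function $W_{tt}=\Delta W+\Box W$ is bounded in $H^{-1}(\Omega)$, uniformly in $t$ and $k$. Comparing $W_t$ with a difference quotient of step $k^{-1/2}$ shows that $W_t=O(k^{-1/2})$ in $H^{-1}(\Omega)$. Thus $z(t)$ is bounded in $X$ and tends to $0$ in $X_0$, uniformly in $t$. Interpolation gives (i) for large $k$.

For $t\in I_m^\rho$, $m\ge0$, only packets of type $m$ contribute to $y$ outside $H$. So $y=Z$ there, except at points of the (folded) support of one of their functions $a_\beta$ at which $k\phi_\beta\in[0,\theta]+\mathbb Z$. Because $\partial_t\phi_\beta=1$, the proportion of such points in each support tends to $\theta$ as $k\to\infty$. By Lemma \ref{lem:packet}(ii), \eqref{eq:nu} and \eqref{eq:lambda}, their total measure is at most
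\[
2^{n+1}\theta\tau R\nu V+o(1)\le\eta/8+o(1).
\]
By \eqref{eq:outcome}, the set where $|Z-Y|>\eta/2$ has measure at most $\eta/2$. Together with \eqref{eq:H} and \eqref{eq:close}, the set where $|v_t-Y|>\eta$ has measure at most $3\eta/4+o(1)$. This proves (ii).

For $t\in I_l^\rho$, $l<0$, only packets with $m-j=l$ contribute to $g$, and outside $H$ the same is true for $y$. For these packets Lemma \ref{lem:packet}(iii) gives $|a^\flat|\le2(J\delta/2)^{-1/2}$. At the remaining negative times $g=0$. Hence, for some $C_3>0$ and all $t<0$,
\[
|g|\le C_3J^{-1/2}\cN\ \text{ everywhere},\qquad|y|\le C_3J^{-1/2}\cN\ \text{ outside }H .
\]
Put $S=C_3J^{-1/2}(1+\cN)$. Then $\iint S^6\le C_2C_3^6J^{-2}$ by \eqref{eq:outcome}, and $J\ge t_1/(4\delta)$. By \eqref{eq:close}, the set where $|v_t|>S$ has measure at most $|H|+o(1)$. In view of \eqref{eq:H}, (iii) holds for large $k$.
\end{proof}

We can now prove the main result. Note that the state $x_*(0)$ is arbitrary, and that the disturbance vanishes from time $t_0$ on.

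\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^n$, $n\ge2$, be a polyhedron or a cylinder, let $\omega\subset\Omega$ be open and nonempty, and let $\sigma$ be a scalar saturation. Let $x_*\in C([0,\tau];X)$ be any solution of the open-loop system \eqref{OL} with an admissible input $u_*$. Let $x_0\in X$, $s\in[0,1)$ and $\eta>0$.

Then for every $\eps\in(0,1]$ there are $t_0>0$ and $d\in C_c^\infty((0,t_0)\times\omega)$ with $|d|\le\eps$ such that the solution $x$ of \eqref{SLD} satisfies
\begin{equation}\label{eq:main}
\sup_{0\le t\le\tau}\|x(t_0+t)-x_*(t)\|_{X_s}+\big\|u_*+\sigma\big(B^*x(t_0+\cdot)\big)\big\|_{L^2(0,\tau;U)}\le\eta .
\end{equation}
If $\liminf_{p\to0}\sigma(p)/p>0$, then one can take $t_0\le C\eps^{-2}$ with $C$ independent of $\eps$.
\end{theorem}

\begin{proof}
We first reduce to the case $x_*(0)=0$. Write $x_*(0)=(w_0,w_1)$, and let $\hat w$ solve \eqref{wave} with $d=0$ and initial state $(w_0,-w_1)$. Then $t\mapsto\hat w(-t)$ continues $x_*$ to negative times as a solution of \eqref{OL} with the admissible input $-\sigma(\hat w_t(-t))$. By Lemma \ref{lem:basic}(iii), $\|x_*(-\tau_0)\|_X$ is arbitrarily small for large $\tau_0$. If we replace this state by $0$ and keep the input, the trajectory changes by exactly this amount in $X$. It therefore suffices to prove the theorem on the longer interval, for the trajectory starting at $0$ and with $\eta/2$ in place of $\eta$. This reduction does not involve $\eps$.

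So let $x_*(0)=0$, and extend $x_*$ and $u_*$ by zero to negative times. Let $\eta_1\in(0,1)$. We write $C_*$ for constants that depend only on $\sigma$, $\tau$ and $\Omega$. Since $u_*$ is admissible, it is a uniform limit of functions $-\sigma(y_*)$ with $y_*$ simple. Approximating $y_*-B^*x_*$ in $L^2$, we find $Y\in C_c([0,\tau]\times\omega)$ with
\begin{equation}\label{eq:Y}
\|u_*+\sigma(B^*x_*+Y)\|_{L^2(0,\tau;U)}\le\eta_1 .
\end{equation}
Apply Proposition \ref{prop:hidden} to $Y$ with accuracy $\eta_1^2$. Then $\wt x=z+x_*$ solves \eqref{OL} on $[-t_1,\tau]$ with input $\wt u=g+u_*$, and $\wt x(-t_1)=0$.

Let $\kappa=\min\{\eps/2,\sigma(\eps/2),-\sigma(-\eps/2)\}$, and let $\psi:[-\kappa,\kappa]\to[-\eps/2,\eps/2]$ be a monotone right inverse of $\sigma$. Let $E$ be the subset of $(-t_1,0)\times\omega$ where $S>\kappa$ or $|v_t|>S$. Define
\[
d=\psi(-g)-v_t\quad\text{on }\big((-t_1,0)\times\omega\big)\setminus E,\qquad d=0\quad\text{elsewhere}.
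\]
Then $|d|\le\eps$. We estimate the residual $f=\wt u+\sigma(B^*\wt x+d)$.

For $t<0$ it vanishes outside $E$, and $|f|\le|g|+\|\sigma\|_\infty$ on $E$. We have $1+g^2\le2\kappa^{-6}S^6$ where $S>\kappa$, and $1+g^2\le2$ elsewhere. By Proposition \ref{prop:hidden}(iii),
\[
\|f\|_{L^1(-t_1,0;U)}^2\le C_*t_1\iint_E(1+g^2)\le C_*\Big(\frac{C}{\kappa^6t_1}+\eta_1^2\Big).
\]
For $t_1\ge C\kappa^{-6}\eta_1^{-2}$ this is at most $C_*\eta_1^2$. For $t>0$ we have $f=u_*+\sigma(B^*x_*+v_t)$. As $\sigma$ is bounded and Lipschitz, \eqref{eq:Y} and Proposition \ref{prop:hidden}(ii) give $\|f\|_{L^2(0,\tau;U)}\le C_*\eta_1$.

By Lemma \ref{lem:basic}(iii), the undisturbed solution starting at $x_0$ has norm at most $\eta_1$ at some time $t_2$. Put $t_0=t_2+t_1$ and use the disturbance $d(\cdot-t_0)$. Lemma \ref{lem:basic}(i) gives
\begin{equation}\label{eq:track}
\sup_{0\le t\le\tau}\|x(t_0+t)-\wt x(t)\|_X\le C_*\eta_1 .
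\end{equation}
By Lemma \ref{lem:basic}(ii), \eqref{eq:track} remains true, with a larger $C_*$, if $d$ is changed by at most $2\eta_1$ in $L^2((-t_1,0)\times\omega)$. After a cut-off and a mollification we may thus assume that $d$ is smooth and compactly supported, still with $|d|\le\eps$. Now \eqref{eq:track}, Proposition \ref{prop:hidden}(i) and the bound for $f$ on $(0,\tau)$ show that the left-hand side of \eqref{eq:main} is at most $C_*\eta_1$. We fix $\eta_1$ so that $C_*\eta_1\le\eta$.

Finally, let $\liminf_{p\to0}\sigma(p)/p>0$. Carry out the construction with $1$ in place of $\eps$. Then $|\psi(p)|$ is at most a constant times $|p|$. So, before smoothing, $|d|\le C'S$ with $C'$ depending only on $\sigma$. Let $d_\eps=\max\{-\eps,\min\{d,\eps\}\}$. Then
\[
\|d-d_\eps\|_{L^2}^2\le\eps^{-4}\iint d^6\le(C')^6C\,(\eps^2t_1)^{-2}.
\]
This is at most $\eta_1^2$ when $t_1$ is a sufficiently large fixed multiple of $\eps^{-2}$. We may then use $d_\eps$ in place of $d$ and smooth it as before. Since $t_2$ does not depend on $\eps$, we obtain $t_0=O(\eps^{-2})$.
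\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item The order $\eps^{-2}$ is optimal. If $x_0=0$ and $\|x_*(0)\|_{X_s}>\eta$, then \eqref{eq:main} bounds $\|x(t_0)\|_X$ from below, while Lemma \ref{lem:basic}(ii) gives $\|x(t_0)\|_X^2\le\frac L2|\omega|\eps^2t_0$.
\item When $t_0\le C\eps^{-2}$, the norm of $d$ in $L^p(0,\infty;U)$ is $O(\eps^{1-2/p})$ for $p\ge2$. So the disturbance is then also arbitrarily small in $L^p(0,\infty;U)$ for each $p>2$. Lemma \ref{lem:basic}(ii) excludes this for $p=2$.
\item The theorem is false for $s=1$, since a limit of undisturbed closed-loop solutions in $C([0,\tau];X)$ is again such a solution.
\item The same motions are produced by a small external force instead of a measurement error. Indeed, \eqref{wave} can be written as $\Box w+\mathbf 1_\omega\sigma(w_t)=\mathbf 1_\omega\big(\sigma(w_t)-\sigma(w_t+d)\big)$, and the right-hand side is bounded by $L\eps$.
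\end{enumerate}
\end{remark}

The disturbance in Theorem \ref{thm:main} is designed for one target. We now show that a generic vanishing disturbance serves all targets and all initial values at once. Let $\mathcal D$ be the Banach space of continuous functions on $[0,\infty)\times\overline\omega$ that tend to zero uniformly as $t\to\infty$, with the supremum norm.

\begin{theorem}\label{thm:generic}
Let $\Omega$, $\omega$ and $\sigma$ be as in Theorem \ref{thm:main}. There is a dense $G_\delta$ set $\mathcal D_0\subset\mathcal D$ with the following property. Let $d\in\mathcal D_0$, $x_0\in X$ and $s\in[0,1)$, and let $x$ solve \eqref{SLD}. Then the following are equivalent for $x_\infty\in C([0,\infty);X_s)$.
\begin{enumerate}
\item There are $t_k\to\infty$ with $x(t_k+\cdot)\to x_\infty$ in $X_s$, uniformly on bounded intervals.
\item $x_\infty$ solves \eqref{OL} in $X_s$ with an admissible input.
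\end{enumerate}
In particular, $\{x(t):t\ge0\}$ is dense in $X_s$, and $t\mapsto\langle w(t),\varphi\rangle_{L^2}$ is unbounded for every nonzero $\varphi\in L^2(\Omega)$.
\end{theorem}

\begin{proof}
Assume (i). The inputs $-\sigma(B^*x+d)(t_k+\cdot)$ are admissible. A subsequence converges weakly$^*$ in $L^\infty((0,\infty)\times\omega)$, and the limit is admissible because the closure of $-\sigma(\R)$ is a compact interval. Passing to the limit in the variation of constants formula gives (ii).

For the converse, choose a countable dense set $\mathcal X\subset X$, and a countable set of admissible inputs that is dense in the set of all admissible inputs for the topology of $L^2_{\rm loc}([0,\infty);U)$. Let $\mathcal T$ be the countable set of solutions of \eqref{OL} with these inputs and with initial values in $\mathcal X$. For $x_0\in\mathcal X$, $x_*\in\mathcal T$ and an integer $q\ge1$, let $\mathcal O(x_0,x_*,q)$ be the set of those $d\in\mathcal D$ for which
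\[
\sup_{0\le t\le q}\|x(t_0+t)-x_*(t)\|_{X_{1-1/q}}<1/q\qquad\text{for some }t_0>q .
\]
This set is open by Lemma \ref{lem:basic}(ii). It is also dense. Indeed, disturbances that vanish from some time $t'>q$ on are dense in $\mathcal D$. For such a disturbance, Theorem \ref{thm:main} with initial state $x(t')$ provides an arbitrarily small modification after $t'$ that belongs to $\mathcal O(x_0,x_*,q)$. By Baire's theorem, the intersection $\mathcal D_0$ of all these sets is a dense $G_\delta$ set.

Let $d\in\mathcal D_0$. Then (i) holds whenever $x_0\in\mathcal X$ and $x_\infty\in\mathcal T$. By Lemma \ref{lem:basic}(ii), the distance between two solutions with the same disturbance does not increase, so (i) holds for all $x_0\in X$ and $x_\infty\in\mathcal T$. Every $x_\infty$ as in (ii) is a locally uniform limit in $X_s$ of elements of $\mathcal T$, and a diagonal argument gives (i). The last assertion follows because $x_\infty(0)\in X_s$ is arbitrary in (ii).
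\end{proof}

\section{Conclusion}

For wave equations on polyhedra and cylinders in dimension at least two, the loss of ISS under pointwise saturation goes far beyond the lack of uniformity found in \cite{JSV}. By Theorem \ref{thm:main}, an arbitrarily small disturbance can make the feedback apply, approximately and on any finite time interval, any force within the saturation bounds. By Theorem \ref{thm:generic}, no estimate of ISS type in terms of $\sup|d|$ can be recovered by passing to one of the norms $X_s$, by observing a single mode, or by giving up uniformity in the initial value.

Several questions remain. The proof does not cover the string, and it uses reflections at flat faces only. A focusing boundary, as for the disc, can make the compressed waves reappear too early, and we do not know whether Theorem \ref{thm:main} holds there. We also do not know whether the set of states reachable with small disturbances is dense in the energy norm. Finally, our disturbances have large derivatives and our input operator is bounded, so band-limited disturbances and saturated boundary feedback require a separate study.

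\end{document}
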